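# A short proof of consistency under separation for trimmed normal clustering with cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Gallegos and Ritter showed that their size-constrained, trimmed determinant criteria almost surely recover the samples from $g$ normal populations on $\mathbb R^d$ as the means and the outliers move far apart. The numbers of populations and outliers are known, the covariance matrices are fixed, and each cluster must have at least $(g+1)d+1$ elements. A short, self-contained proof is given. It writes a scatter matrix as a sum over pairs of observations and then omits terms. The same argument lowers the required cluster size to $2d+g$, and to $d+g$ in the absence of outliers. If $d,g\ge2$ and there are at least $d$ outliers or none, respectively, these common lower bounds are the best possible for recovery that is uniform in the positions of means and outliers.

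**Key words** model-based clustering; determinant criterion; outliers; size constraints; consistency; scatter matrix

## 1 Introduction

A cluster criterion should at least find groups that are far apart. For normal populations with arbitrary covariance matrices, the classical choice is the *heteroscedastic determinant criterion* of Scott and Symons [12]. Symons [13] added an entropy term to allow for unequal group sizes, and Rocke and Woodruff [10] proposed a trimmed version. These criteria reward flat clusters. A few points close to a hyperplane may therefore form a cluster although they are very distant from each other. Lower bounds on the cluster sizes are one way of preventing this.

Pollard [7], García-Escudero et al. [5], and Gallegos and Ritter [4] studied the consistency of cluster criteria for a fixed underlying distribution. The limits obtained in this way differ, in general, from the parameters of the populations. Gallegos and Ritter [3], Theorem 2.1, showed that the population parameters themselves are recovered if the separation tends to infinity first and the sample size afterwards. They assume that every cluster has at least $(g+1)d+1$ elements, or $gd+1$ if there are no outliers.

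Their proof splits each cluster according to the origin of its elements. It expands the cluster's matrix of sums of squares and products into four sums by an identity of Steiner's type, controls the means of the parts, and treats three kinds of incorrect partitions. It uses two lemmas from [2] and the determinant formula for a rank-one update. A further argument, only indicated there, keeps the determinants away from zero. This is the only proof known to us. We have not been able to compare with the monograph of Ritter [9].

We work here with differences of observations instead. The scatter matrix of a cluster is a multiple of a sum of positive semi-definite matrices, one for each pair of its elements. The pairs *within* the populations bound the smallest eigenvalue below, and any other pair with a regular element makes the largest eigenvalue diverge. One estimate thus gives the lower bound on the determinants, separates the populations, and excludes outliers from them. A cluster with $d+1$ outliers is handled by keeping $d$ terms of the same sum. No means of subclusters occur and no result of [2] or [3] is used. Since pairs from all populations contribute, the size condition also weakens from a product of $d$ and $g$ to a sum.

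The ingredients are classical. The sum over pairs is the simplest case of Steiner's identity, and it appears in [3] for the outliers of a cluster. Bounding the long axis of an ellipsoid by means of its volume and its short axes is familiar from the breakdown theory of the minimum volume ellipsoid, see Rousseeuw [11] and Lopuhaä and Rousseeuw [6]. Pooling variation within groups underlies the criterion of Friedman and Rubin [1]. The link between determinants of scatter matrices and volumes of simplices goes back to Wilks [14], see also Pronzato et al. [8]. From [3] we retain the plan of comparing each incorrect labelling with the natural one and then applying the strong law.

Section 2 contains the model, the theorem, and its complete proof. Section 3 offers two complements on the size constraints which are not needed for that proof.

## 2 Statistical model and consistency of the constrained criteria

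We use the setup of [3]. Fix positive definite $d\times d$ matrices $V_1,\dots,V_g$ and natural numbers $b_1,\dots,b_g$. Let $Z_i^{(k)}\sim N_d(0,V_k)$, $k\in1..g$, $i\ge1$, be independent. For each $r\ge\sum_k b_k$, let $(N_1,\dots,N_g)$ be independent of these vectors and multinomial with $r$ trials and probabilities $p_k>0$, conditioned on $N_k\ge b_k$ for all $k$. The data set consists of the $r$ *regular* observations
$$X_i^{(k)}=m_k+Z_i^{(k)},\qquad k\in1..g,\ i\in1..N_k,$$
and of $n-r$ *outliers* $X_i^{(0)}\in\mathbb R^d$. The outliers may be arbitrary points, so any model for them is covered. We also write $X_1,\dots,X_n$ for the whole list.

An *admissible* labelling $\boldsymbol\ell$ discards $n-r$ observations and divides the others into clusters $C_j(\boldsymbol\ell)$ of sizes $n_j(\boldsymbol\ell)\ge b_j$, $j\in1..g$. A set $C$ of observations has the mean $\overline X_C$ and the scatter matrix
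$$S_C=\frac1{\#C}\sum_{i\in C}(X_i-\overline X_C)(X_i-\overline X_C)^{\mathrm T}.$$
The trimmed ML and MAP determinant criteria, [3], (4) and (7), select an admissible labelling $\boldsymbol\ell^*_{(r)}$ that minimizes
$$\Phi(\boldsymbol\ell)=h(\boldsymbol\ell)+\sum_{j=1}^g n_j(\boldsymbol\ell)\ln\det S_{C_j(\boldsymbol\ell)},\tag{1}$$
where $\ln0=-\infty$. Here $h=0$ for ML and $h(\boldsymbol\ell)=-2\sum_j n_j(\boldsymbol\ell)\ln\big(n_j(\boldsymbol\ell)/r\big)\ge0$ for MAP. The estimates $m_j(\boldsymbol\ell^*_{(r)})$ and $V_j(\boldsymbol\ell^*_{(r)})$ are the mean and the scatter matrix of the $j$th cluster.

A labelling is *correct* if its clusters are the $g$ samples, in some order. In this case we number the clusters like the populations. A set of observations is *pure* if it is contained in one sample. An admissible labelling with only pure clusters is correct: it retains all $r$ regular observations, so each of the $g$ samples is a union of clusters, and there are only $g$ clusters.

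The *separation* $\sigma$ is the smallest of the following numbers:

(i) the distances $\|m_j-m_k\|$, $j\ne k$;

(ii) the distances $\|m_j-X_i^{(0)}\|$;

(iii) the $d$-dimensional volumes of the simplices spanned by $d+1$ outliers.

The limit considered in [3] is $\sigma\to\infty$. In it, the means and the outliers vary while the $Z_i^{(k)}$ and the $N_k$ stay fixed. Finally, put $q=\min\{d,n-r\}$.

### 2.1 Theorem

Assume $b_j\ge d+g+q$ for all $j\in1..g$ (and all $r$ and $n$ considered). The following statements hold for both criteria.

(a) $P$-a.s., for fixed $r$ and $n$, there is a number $\sigma_0$, independent of the means and the outliers, such that every minimizer $\boldsymbol\ell^*_{(r)}$ is correct whenever $\sigma>\sigma_0$.

(b) $P$-a.s., for all $j\in1..g$,
$$\lim_{r\to\infty}\lim_{\sigma\to\infty}\big(m_j(\boldsymbol\ell^*_{(r)})-m_j\big)=0,\qquad\lim_{r\to\infty}\lim_{\sigma\to\infty}V_j(\boldsymbol\ell^*_{(r)})=V_j.$$

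(c) In particular, (a) and (b) hold if $b_j\ge(g+1)d+1$ for all $j$. If $r=n$ then (ii) and (iii) are void and $b_j\ge gd+1$ suffices.

**Proof.** Centering the observations at $\overline X_C$ and multiplying out shows that
$$A_C:=\sum_{\{h,i\}\subseteq C}(X_h-X_i)(X_h-X_i)^{\mathrm T}=(\#C)^2S_C.\tag{2}$$
All terms are positive semi-definite, so omitting some of them increases neither the eigenvalues nor the determinant.

(a) Let $C$ be a cluster of an admissible labelling. By the assumption on $b_j$, it contains $d+g$ regular observations or $d+1$ outliers.

In the first case, keep in (2) only the pairs whose members come from the same population. The means cancel, so this partial sum depends only on the $Z_i^{(k)}$. It is $P$-a.s. positive definite. Indeed, fix one base point in each population represented in $C$. At least $d$ regular elements remain. Given the base points, their differences from their respective base points are independent and have densities, so they span $\mathbb R^d$, $P$-a.s. Let $\varepsilon>0$ be the smallest eigenvalue of all these finitely many partial sums. Then every eigenvalue of $A_C$ is at least $\varepsilon$. Keeping a single pair shows that the largest is at least $(\operatorname{diam}C)^2$. Hence
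$$\det A_C\ge\varepsilon^{d-1}\max\{\varepsilon,(\operatorname{diam}C)^2\}.\tag{3}$$
If $C$ is not pure then (i) or (ii) gives $\operatorname{diam}C\ge\sigma-2\max_{k,\,i\le N_k}\|Z_i^{(k)}\|$.

In the second case, let $y_0,\dots,y_d$ be outliers in $C$ and let $B$ be the matrix with columns $y_1-y_0,\dots,y_d-y_0$. Keeping the corresponding $d$ pairs yields
$$\det A_C\ge\det(BB^{\mathrm T})=(\det B)^2,\tag{4}$$
and $|\det B|\ge d!\,\sigma$ by (iii).

Thus, as $\sigma\to\infty$, the determinant $\det S_C$ stays away from zero for every cluster and diverges for every cluster that is not pure. The bounds involve the means and the outliers only through $\sigma$. So $\Phi(\boldsymbol\ell)\to\infty$ for each of the finitely many incorrect admissible labellings. The natural labelling is admissible, and its value of $\Phi$ does not depend on the means or the outliers. This proves (a).

(b) Discard the null sets of (a) for the countably many $r$ and $n$. The inner limits are then the mean and the scatter matrix of $Z_1^{(j)},\dots,Z_{N_j}^{(j)}$. By the strong law, it suffices to show that $N_j\to\infty$, $P$-a.s. For fixed $M$, the binomial probability of $N_j\le M$ decays exponentially in $r$, while the probability of the conditioning event tends to $1$. The Borel–Cantelli lemma gives the claim.

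(c) Both $(g+1)d+1-(2d+g)$ and $gd+1-(d+g)$ equal $(g-1)(d-1)\ge0$. □

Part (c) is Theorem 2.1 of [3]. The gain in the size condition may be considerable: for $d=g=10$, the bound $111$ is replaced with $30$. Normality was not essential. Part (a) needs only that the $Z_i^{(k)}$ are independent and have densities. Part (b) needs in addition that those of population $k$ are identically distributed with mean $0$ and covariance matrix $V_k$.

## 3 The size of the constraints

Gallegos and Ritter [3] remark that clusters near a hyperplane invalidate their theorem if only $b_j\ge d+1$ is required. Their observation extends to all sizes below the bound of Theorem 2.1.

### 3.1 Proposition

Let $d,g\ge2$ and $b_1=\dots=b_g=b$ with $d+1\le b<d+g+q$. Then, $P$-a.s., there are means and outliers, depending on the $Z_i^{(k)}$, with arbitrarily large separation and such that no minimizer of (1) is correct.

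**Proof.** Let $H$ be a linear hyperplane that contains the vectors $Z_i^{(1)}-Z_1^{(1)}$, $i\in2..d$. Choose points $w_1,\dots,w_{n-r}$ such that any $d+1$ of them are affinely independent and the first $q$ lie in $H$. This is possible since $q\le d$. Choose pairwise different points $a_1,\dots,a_g\in H$, different from all $w_i$, and put
$$m_k=ta_k-Z_1^{(k)},\qquad X_i^{(0)}=tw_i.$$
Then $\sigma\to\infty$ as $t\to\infty$. The hyperplane $H$ contains the first $d$ observations of population $1$, the first observation of each other population, and $q$ outliers. These are $d+g-1+q\ge b$ points. Take $b$ of them as the first cluster. It is not pure since $b>d$, and its scatter matrix is singular. Since $r\ge gb$ and $g\ge2$, it can be completed to an admissible labelling. This labelling has $\Phi=-\infty$, whereas $\Phi$ is $P$-a.s. finite for correct labellings. □

By continuity, the failure persists under small changes of the means and the outliers. The proposition concerns the uniform statement 2.1(a), since the means are adapted to the sample. If the separation grows by dilation of a fixed configuration then $b_j\ge d+1$ is enough. This is Theorem 2.2 of [3], and it, too, follows from (4).

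### 3.2 Theorem

Assume $b_j\ge d+1$ for all $j$. Let $X_i^{(k)}=\kappa m_k+Z_i^{(k)}$ with fixed, pairwise different $m_k$, and let $X_i^{(0)}=\kappa U_i+\psi_i$ with fixed $\psi_i$. Suppose that the $U_i$ have densities and are independent of each other and of the $Z_i^{(k)}$.

(a) $P$-a.s., for fixed $r$ and $n$, every minimizer of (1) is correct for all sufficiently large $\kappa$.

(b) $P$-a.s., for all $j\in1..g$,
$$\lim_{r\to\infty}\lim_{\kappa\to\infty}\tfrac1\kappa m_j(\boldsymbol\ell^*_{(r)})=m_j,\qquad\lim_{r\to\infty}\lim_{\kappa\to\infty}V_j(\boldsymbol\ell^*_{(r)})=V_j.$$

**Proof.** For a pure cluster $C$, $\det A_C$ is $P$-a.s. positive and does not depend on $\kappa$. Any other cluster $C$ has a subset $T$ of size $d+1$ that is not pure. Form the matrix $B$ from $T$ as in (4). Its determinant $D(\kappa)$ is a polynomial in $\kappa$, and $\det A_C\ge D(\kappa)^2$. We show that $D(1)\ne D(0)$, $P$-a.s., so that $\det A_C\to\infty$.

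The difference $D(1)-D(0)$ is a polynomial in the $d+1$ random vectors underlying $T$. They have a joint density, so it is enough to see that this polynomial is not zero. If $T$ contains an outlier then $D(1)$ depends on its $U_i$ and $D(0)$ does not. Otherwise, $T$ contains members of two populations $k\ne l$. Give their $Z$-vectors the same value, so that $D(0)=0$. At $\kappa=1$ the two points differ by $m_k-m_l\ne0$, and the other $d-1$ points can be placed so that $D(1)\ne0$.

Hence, again, the determinants of all clusters stay away from zero, and those of clusters that are not pure diverge. Both claims now follow as in Theorem 2.1. □
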